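# The Price of Non-Convexity for ReLU Networks: Sharp Generalization Rates with One, Two and Three Extra Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow ReLU networks of fixed width form a non-convex class, which slows down learning when the labels do not come from a network. We ask how far the generalization bound of Goeßmann and Kutyniok for this class can be improved if the trained network may have a few more neurons than its competitors.

For Gaussian inputs in dimension $d$, $m$ samples and a fixed width $n\ge5$, we determine the optimal excess risk up to logarithmic factors. It is $\sqrt{d/m}$ within the class, $d/m+m^{-2/3}$ with one extra neuron, $d/m+m^{-4/5}$ with two, and $d/m$ with three or more. The lower bounds apply to every estimator. The upper bounds hold uniformly on the sublevel sets of two successive least squares problems. They rest on a dimension-free covering bound for the networks that one more neuron cannot improve.

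## I. Introduction

A trained model should be nearly as good as the best model in its class, even when the class does not contain the truth. Goeßmann and Kutyniok [GK20] studied this requirement for shallow ReLU networks with $n$ neurons and Gaussian inputs. Their Theorem 3 bounds the expected risk of an empirical risk minimizer by about three times the best risk in the class, plus a term of order $(d/m)^{1/4}$. Faster remainders are classical if a leading factor above one is accepted [GKKW02], but such bounds do not converge to the best risk. We therefore study the *excess risk*, the difference between the mean squared errors of the trained network and the best one.

Two regimes are understood for general classes. Estimators confined to a non-convex class suffer an excess risk of order $m^{-1/2}$ [LBW98, Men17]. Audibert's star estimator [Aud07, LRS15] reaches the order $1/m$ on parametric classes, up to logarithms, by returning a convex combination of two members. For networks, this doubles the width. To our knowledge, the rates for widths between $n$ and $2n$ have not been determined. We prove that, up to logarithms, they are as follows.

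| Trained network | Optimal excess risk | Samples for excess risk $\varepsilon$ |
|---|---|---|
| in the class of [GK20] | $\sqrt{d/m}$ | $d/\varepsilon^2$ |
| $n+1$ neurons | $d/m+m^{-2/3}$ | $d/\varepsilon+\varepsilon^{-3/2}$ |
| $n+2$ neurons | $d/m+m^{-4/5}$ | $d/\varepsilon+\varepsilon^{-5/4}$ |
| $n+3$ or more neurons | $d/m$ | $d/\varepsilon$ |

Thus exactly three extra neurons are needed for the fast rate, however large $n$ is. Moreover, the slow terms in the two middle rows do not depend on the dimension. For $m\le d^3$, one extra neuron already gives the same rate as arbitrarily many.

Our proofs use several earlier ideas. Improving a network by one well-correlated neuron is the greedy step of [Bar93]. Splitting a neuron with either sign appears in [WYL+20]. Merging nearby neurons at several scales, together with random projections, is used in [CDG+23] for noiseless learning. The number of knots of a compactly supported spline, which drives our lower bound, also governs a transition between logarithmic factors in spline regression [SHH20].

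Section II fixes the setting. Section III states the lower bounds, and Section IV gives an estimator that attains them. In Section V we reduce its analysis to two bounds on a set of *stable* networks. Section VI lists open questions, and the appendices contain the remaining proofs.

## II. Notation and Assumptions

Let $|\cdot|$ be the Euclidean norm, and put $X=(x,1)$ for $x\in\mathbb R^d$. A vector $p=(w,b)\in\mathbb R^{d+1}$ defines the neuron $\phi_p(x)=\max(p\cdot X,0)$. We write $\mathcal N_n$ for the set of all networks
$$\sum_{i=1}^n\kappa_i\phi_{p_i},\qquad \kappa_i\in\{\pm1\},$$
and $\mathcal G_n$ for the subset with $|p_i|\le10$. The competitors are those of [GK20], with the weight bound normalized to one.

**Assumption 1.** The reference class $\mathcal F_n\subset\mathcal G_n$ consists of the networks with
$$|w_i|\le1\quad\text{and}\quad-c_b|w_i|\le b_i\le\sqrt{\ln2}\,|w_i|,$$
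where $c_b\in[1,3]$ and $n\ge5$.

**Assumption 2.** Under the law $\mu$ of $(x,y)$, the input $x$ is standard Gaussian and $\mathbb E\exp(y^2/\sigma^2)\le2$, for a fixed $\sigma\ge10n$. The data are $m\ge\max(d,3)$ independent copies of $(x,y)$.

The conditions $n\ge5$ and $\sigma\ge10n$ are used only for the lower bounds. Positive constants $c,C$ may change between occurrences and depend only on $n,c_b,\sigma$. They never depend on $d$ or $m$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$, and add a subscript $m$ for their empirical versions. Let $g=\mathbb E[y\mid x]$, and let $f^*$ minimize $\|f-y\|$ on $\mathcal F_n$. The excess risk is
$$\mathcal E(f)=\|f-y\|^2-\|f^*-y\|^2 .$$
Finally, we set
$$\beta_0=\tfrac12,\qquad\beta_1=\tfrac23,\qquad\beta_2=\tfrac45,\qquad\beta_k=1\quad(k\ge3).$$

## III. Lower Bounds on the Excess Risk

Our first result limits every training method.

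**Theorem 1.**

1. For every $k\ge0$ and every estimator $\hat f$ with values in $\mathcal N_{n+k}$, some $\mu$ satisfying Assumption 2 has
$$\mathbb E\,\mathcal E(\hat f)\ge c\,\big(d/m+m^{-\beta_k}\big).$$
2. For every estimator with values in $\mathcal F_n$, some such $\mu$ has $\mathbb E\,\mathcal E(\hat f)\ge c\sqrt{d/m}$.

*Proof sketch (complete proof in Appendix A).* For $k\le2$, the target contains two distant bumps of width $\epsilon$ and norm $D\asymp\epsilon^{3/2}$, each built from $5-k$ neurons. The rest of the target leaves the estimator only five neurons for both bumps. One bump is slightly higher, but the data do not reveal which. Fitting the wrong one costs about $D/\sqrt m$. Vanishing moments ensure that the $k$ spare neurons recover at most $0$, $C\epsilon^6$ or $C\epsilon^4$ of the other bump, for $k=0,1,2$ respectively. Balancing the two quantities gives $\beta_k$. The second statement uses exponentially many rotations of a best approximation to a constant. ∎

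## IV. Uniform Generalization after Retraining

We attain these rates by training twice. The first step fits a network of width $n$. The second averages its predictions with the labels and fits a network of width $n+k$ to the result. As in [GK20], we allow a tolerance $\omega\ge0$ and treat entire sublevel sets:
$$f_1\in\mathcal F_n,\qquad\|f_1-y\|_m^2\le\min_{f\in\mathcal F_n}\|f-y\|_m^2+\omega^2,\tag{1}$$
$$f_2\in\mathcal G_{n+k},\qquad\Big\|f_2-\frac{y+f_1}2\Big\|_m^2\le\min_{F\in\mathcal G_{n+k}}\Big\|F-\frac{y+f_1}2\Big\|_m^2+\omega^2.\tag{2}$$

**Theorem 2.** Let $k\in\{1,2,3\}$. With probability at least $1-1/m$, all $\omega,f_1,f_2$ satisfying (1) and (2) obey
$$\mathcal E(f_1)\le\omega^2+C\ln m\,\sqrt{d/m},\qquad
\mathcal E(f_2)\le3\omega^2+C(\ln m)^{35}\big(d/m+m^{-\beta_k}\big).$$

We prove this in Section V. The excess risk is bounded by $C$ on $\mathcal G_{n+3}$, so the same bounds hold in expectation. Together with Theorem 1, this gives the table in the introduction.

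**Corollary 1.** For every $k\ge1$,
$$c\Big(\frac dm+m^{-\beta_k}\Big)\le\inf_{\hat f}\sup_\mu\mathbb E\,\mathcal E(\hat f)\le C(\ln m)^{35}\Big(\frac dm+m^{-\beta_k}\Big),$$
where $\hat f$ ranges over the estimators with values in $\mathcal N_{n+k}$.

Step (2) relaxes the parameter bounds as well as the width. By Theorem 1 with $k=0$, relaxing the parameter bounds alone cannot improve on $m^{-1/2}$.

## V. Size Control of the Stable Networks

If retraining gains little, then $f_1$ belongs to a deterministic set, which we now define.

**Definition 1.** A network $f\in\mathcal F_n$ is **$(k,\tau)$-stable** if
$$\langle y-f,F-f\rangle\le2\|F-f\|^2+\tau^2\qquad\text{for all }F\in\mathcal G_{n+k}.$$

For $k\ge1$, a $(k,\tau)$-stable network is also $(1,\tau)$-stable. We need bounds on the radius and on the covering numbers of these sets.

**Lemma 1.** For $k\in\{1,2,3\}$, every $(k,\tau)$-stable $f$ satisfies $\|f-f^*\|\le C\tau^{2-1/\beta_k}$.

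*Proof sketch (complete proof in Appendix C).* Put $D=\|f^*-f\|$. We write $f^*-f$ as a sum of boundedly many networks of width $k$, with norms at most $C$, $CD^{2/3}$ or $CD$ for $k=1,2,3$. Stability bounds the correlation of $y-f$ with each summand, while the total correlation is at least $D^2/2$. ∎

**Lemma 2.** The $(1,\tau)$-stable networks have a net in $\mathcal F_n$ of radius $C\tau\ln^{16}(e+1/\tau)$ and cardinality at most $\exp\big(C\ln^2(e+1/\tau)\big)$.

*Proof sketch (complete proof in Appendix E).* A function of bounded norm can correlate with high frequencies in only polynomially many directions. Among many stable networks we can therefore find two whose differing neurons avoid the exceptional directions of each other's residuals. Splitting these neurons shows that the two networks differ very little near the corresponding hyperplanes. Interpolating their parameters is then almost the same as interpolating the functions. This improves one of the networks unless they are close. ∎

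Lemma 2 is what removes the dimension from the slow term. The last ingredient is a standard concentration bound, proved in Appendix B.

**Lemma 3.** Consider, for $f,f'\in\mathcal G_{n+3}$, the inequality
$$\big|\langle f-f',f-y\rangle_m-\langle f-f',f-y\rangle\big|\le\sqrt\rho\,\|f-f'\|+\rho.\tag{3}$$
For a fixed pair and $u\ge1$, it holds with $\rho=Cu\ln m/m$ and probability at least $1-2e^{-u}$. With $\rho=Cd\ln^2m/m$, it holds for all pairs with probability at least $1-1/(2m)$.

*Proof of Theorem 2.* Take the nets of Lemma 2 for all powers of two $\tau\in[m^{-1/2},C]$. Together they have at most $\exp(C\ln^2m)$ elements. With probability at least $1-1/m$, inequality (3) holds for all pairs with $\rho=Cd\ln^2m/m$, and with $\rho_0=C\ln^3m/m$ for all ordered pairs formed by $f^*$ and a net point. We work on this event.

The identity
$$\|f-y\|^2-\|f'-y\|^2=\langle f-f',f-y\rangle-\langle f'-f,f'-y\rangle$$
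shows that an empirical risk difference deviates from its mean by at most twice the bound in (3). With (1), this proves the claim on $f_1$.

Let $\tau_1\le C$ be the least number for which $f_1$ is $(k,\tau_1)$-stable, and let $F$ attain equality in Definition 1. Put $Q(f)=\langle f-f_1,f-y\rangle$. Then
$$Q(F)=-\tau_1^2-\|F-f_1\|^2,\qquad\mathcal E(f_2)-\mathcal E(f_1)=2Q(f_2)-\|f_2-f_1\|^2.$$
The objective in (2) is the empirical version of $Q$, up to a constant. Hence
$$Q(f_2)\le Q(F)+\omega^2+\sqrt\rho\,\big(\|F-f_1\|+\|f_2-f_1\|\big)+2\rho,$$
and completing the squares gives
$$\mathcal E(f_2)\le\mathcal E(f_1)-2\tau_1^2+2\omega^2+6\rho.\tag{4}$$

Round $\max(\tau_1,m^{-1/2})$ up to a power of two $\tau$, so that $\tau_1^2\ge\tau^2/4-1/m$. Choose a net point $\pi$ with $\|f_1-\pi\|\le C\tau\ln^{16}m$. We compare $f_1$ with $\pi$, and $\pi$ with $f^*$. By (1) and Lemma 1,
$$\mathcal E(f_1)\le\omega^2+C(\sqrt\rho+\sqrt{\rho_0})\,\tau\ln^{16}m+C\sqrt{\rho_0}\,\tau^{2-1/\beta_k}+2\rho+2\rho_0.$$
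By Young's inequality, the right side is at most
$$\omega^2+\tau^2/2+C(\rho+\rho_0)\ln^{32}m+C\rho_0^{\beta_k}.$$
Inserting this in (4) finishes the proof. ∎

## VI. Conclusion and Outlook

We have determined how the optimal excess risk depends on the sample size, the dimension and the number of extra neurons. The class of [GK20] admits only the rate $\sqrt{d/m}$. With relaxed parameter bounds, one extra neuron separates the dimension from the slow term, and three remove that term.

We have not tracked the dependence on $n$ or optimized the logarithms. For $k=0$ with unrestricted parameters, our bounds match in $m$ but not in $d$. We also leave open whether a single least squares step can attain the rates of Corollary 1.

## Broader Impact

These results concern statistical limits. They do not provide an efficient algorithm for the non-convex problems (1) and (2).

## Appendix A. Targets for the Lower Bounds

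All examples have $y=g(x)+\xi$ with independent standard Gaussian noise $\xi$, and satisfy Assumption 2. The Kullback–Leibler divergence between the data laws of $g$ and $g'$ is $m\|g-g'\|^2/2$. We use the inequalities of Pinsker, Assouad and Fano [Tsy09, Chapter 2].

### A. The Term $d/m$

Take $g(x)=w\cdot x\in\mathcal F_2$ with $w\in\{\pm1/(2\sqrt m)\}^d$. Orthogonal projection gives $\mathcal E(f)\ge|\mathbb E[f(x)x]-w|^2$. Neighboring vertices have divergence $1/2$, so Assouad's lemma yields the bound $cd/m$. This proves Theorem 1(1) for $k\ge3$, and for bounded $m$.

### B. The Term $m^{-\beta_k}$

Let $k\le2$ and $K=5-k$. We first consider functions of $t=x_1$, whose density we denote by $\gamma$. For small $\epsilon>0$, put $t_j=1/4+j\epsilon$ and
$$\psi_+(t)=\sum_{j=0}^{K-1}c_j(t-t_j)_+,\qquad\psi_-(t)=\psi_+(-t).$$
We impose the $K-1$ linear conditions
$$\sum_jc_j=\sum_jjc_j=0,\qquad\int\psi_+(t)\,t^i\gamma(t)\,dt=0\quad(0\le i<2-k).$$
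The first two confine the support of $\psi_+$ to $[t_0,t_{K-1}]$. After substituting $t=1/4+\epsilon s$, the others become moment conditions in $s$ with weight $\gamma(1/4+\epsilon s)$.

At $\epsilon=0$, this rescaled system is equivalent to $\sum_jj^ic_j=0$ for $i\le K-2$. It has full rank and the solution $(-1)^j\binom{K-1}j$. By continuity, for small $\epsilon$ there is a solution with $1/10\le|c_j|\le1$. It satisfies
$$D:=\|\psi_\pm\|\asymp\epsilon^{3/2},\qquad\mathbb E|\psi_\pm|\le C\epsilon^2.$$

With $u_i=1/2+i/(2n)$ and a small $\lambda>0$, define
$$f_0(t)=\frac1n\sum_{i=1}^{n-K}(t-u_i)_+,\qquad g_\pm=f_0+\psi_\pm+(1-\lambda)\psi_\mp.$$
The network $f_0+\psi_\pm\in\mathcal F_n$ has squared distance $(1-\lambda)^2D^2$ from $g_\pm$.

*Few knots cannot fit a bump.* Let $I_\pm=\pm(1/8,3/8)$, and put $\vartheta_0=0$, $\vartheta_1=C\epsilon^3$, $\vartheta_2=C\epsilon$. Suppose that $k\le j\le2$ and that a continuous piecewise linear $f$ has at most $j$ knots in $I_\pm$. We claim that for all real $a$,
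$$\|(f-a\psi_\pm)1_{I_\pm}\|^2\ge(1-\vartheta_j)\,a^2D^2.\tag{5}$$

Put $H=\|f1_{I_\pm}\|$. On each linear piece in $I_\pm$ of length at least $1/32$, both $|f|$ and $|f'|$ are at most $CH$. A shorter piece that meets the support of $\psi_\pm$ must be the middle one of three, with both neighbors long. Hence $|f|\le CH$ on the support, and $|\langle f,\psi_\pm\rangle|\le C\epsilon^2H$.

If $j\le1$, then also $|f'|\le CH$ on the support, and the vanishing mean improves the bound to $C\epsilon^3H$. If $j=0$, the scalar product is zero. In each case $|\langle f,\psi_\pm\rangle|^2\le\vartheta_jD^2H^2$, and expanding the square proves (5).

*Counting knots.* We claim that for every such $f$ with at most $n+k$ knots on $\mathbb R$, there is a sign $s$ with
$$\|f-g_s\|^2\ge(1-\vartheta_k)D^2,\qquad\|f-g_{-s}\|^2\ge(1-\vartheta_k)(1-\lambda)^2D^2.\tag{6}$$
If $f$ has no knot at distance less than $1/(4n)$ from some $u_i$, both errors are at least $c\ge D^2$. Otherwise at most five knots lie in $I_+\cup I_-$. If some $I_s$ contains at most $k$ of them, (5) gives (6).

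In the remaining case each interval contains at most $K-1$ knots. One contains at most two, and by (5) it contributes at least $(1-C\epsilon)(1-\lambda)^2D^2$ to each error. In the other, $f$ is affine on an interval of length $\epsilon$ centered at a knot of the bump. This contributes at least $c\epsilon^3\ge cD^2$. For small $\epsilon$ and $\lambda$ the sum exceeds $D^2$, which proves (6).

*Testing.* Fixing $x_2,\dots,x_d$ turns $\hat f\in\mathcal N_{n+k}$ into a function with at most $n+k$ knots. Let $P\in[0,1]$ be the Gaussian measure of the slices for which (6) holds with $s=+$. Under $g_+$ and $g_-$ respectively,
$$\mathcal E(\hat f)\ge(P\lambda-\vartheta_k)D^2,\qquad\mathcal E(\hat f)\ge\big((1-P)\lambda-\vartheta_k\big)D^2.$$
Choose $\lambda=1/(2D\sqrt m)$. The divergence is then $1/4$, and Pinsker's inequality gives $\mathbb E_+P+\mathbb E_-(1-P)\ge1/2$.

For $k=0,1,2$, take $\epsilon=c$, $cm^{-1/9}$, $cm^{-1/5}$ respectively. If $c$ is small and $m$ is large, then $\lambda$ is small and $\lambda\ge8\vartheta_k$. One of the two expected excess risks is therefore at least
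$$\lambda D^2/8=D/(16\sqrt m)\ge cm^{-\beta_k}.$$
This completes the proof of Theorem 1(1).

### C. Estimators within the Reference Class

By the case $k=0$, we may assume that $d$ exceeds a large constant. Let $f^\circ\in\mathcal F_n$ be closest to the constant function $n$. By rotation invariance, it can be chosen as a function of $n$ coordinates that does not depend on $d$.

This function is not constant. Otherwise $n-f^\circ$ would be a positive constant, because $f^\circ(0)\le n\sqrt{\ln2}$. Shrinking a nonzero neuron of negative sign would then reduce the distance, so there is no such neuron. A nonzero sum of positive neurons is unbounded, which leaves $f^\circ=0$. But a small positive neuron is better than zero. Hence $v=\operatorname{Var}f^\circ>0$.

Concentration on the sphere and a union bound provide $e^{cd}$ isometric embeddings $O_j:\mathbb R^n\to\mathbb R^d$ with $\|O_j^TO_l\|_{\rm op}\le1/2$ for $j\ne l$. Put $F_j(x)=f^\circ(O_j^Tx)$. The Hermite expansion gives $\operatorname{Cov}(F_j,F_l)\le v/2$, so $\|F_j-F_l\|^2\ge v$.

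For the target $g_j=(1-\lambda)n+\lambda F_j$ and any $f\in\mathcal F_n$,
$$\mathcal E(f)\ge(1-\lambda)\big(\|f-n\|^2-\|F_j-n\|^2\big)+\lambda\|f-F_j\|^2\ge\lambda\|f-F_j\|^2.$$
The pairwise divergences are at most $Cm\lambda^2$. For $\lambda=c\sqrt{d/m}$, Fano's inequality gives a $j$ for which $\|\hat f-F_j\|^2\ge v/4$ with probability at least $1/2$. This proves Theorem 1(2). ∎

## Appendix B. Concentration of the Empirical Risk

*Proof of Lemma 3.* Put $Z=(f-f')(f-y)$ and $V=(f-f')^2+(f-y)^2$. Then $\mathbb Ee^{V/C}\le2$ and $|Z|^j\le(f-f')^2V^{j-1}$ for $j\ge2$. Splitting the expectation at $V=C\ln m$ gives
$$\mathbb E|Z|^j\le j!\,(C\ln m)^{j-1}\big(\|f-f'\|^2+m^{-2}\big).$$
The first claim follows from the moment form of Bernstein's inequality [BLM13, Theorem 2.10].

For the second, take a union bound over an $m^{-5}$-net of the parameters, which has size $\exp(Cd\ln m)$. Moving to the net changes $Z$ by at most $Cm^{-5}(|X|^2+y^2)$. Since $d\le m$, the empirical mean of $|X|^2+y^2$ is at most $Cm^2$ with probability at least $1-1/(4m)$. The resulting error is absorbed into $\rho$. ∎

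## Appendix C. Clusters of ReLU Neurons

From now on $N=2n$, and identities between functions hold almost everywhere. Let
$$\Theta=\{\theta=(w,b):|\theta|=1,\ |w|\ge1/4\},\qquad\hat w=w/|w|,\qquad\operatorname{dist}(\theta,\theta')=\min_\pm|\theta\pm\theta'|.$$
Every network in $\mathcal F_n$ has the form $\sum a_i\phi_{\theta_i}$ with $\theta_i\in\Theta$ and $|a_i|\le\sqrt{10}$. We use repeatedly that $\|v\cdot X\|=|v|$, that $\phi_p-\phi_{-p}=p\cdot X$, and that
$$\mathbb P(|v\cdot X|\le s|v|)\le Cs\qquad(v\ne0).\tag{7}$$

With $\chi_p=1\{p\cdot X>0\}$, the Taylor remainder of a neuron is
$$T_p(q)=\phi_q-\chi_p\,q\cdot X.$$
It is positively homogeneous in $q$, and $T_{-p}(-q)=T_p(q)$.

**Lemma 4.** Let $p=(w,b)$ with $|p|\le2$ and $|w|\ge1/8$, and put $e=q-p$. Then
$$|T_p(q)|\le Y:=|e\cdot X|\,1\{|p\cdot X|\le|e\cdot X|\},\qquad\mathbb EY^j\le C|e|^{j+1}\quad(j=2,4).$$
In particular, $\|T_p(q)\|\le C|q-p|^{3/2}$. Moreover, for $\theta,\theta'\in\Theta$,
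$$\mathbb P\big(|\theta\cdot X|\le\ell,\ |\theta'\cdot X|\le\ell'\big)\le\frac{C\ell\ell'}{\ell+\ell'+\operatorname{dist}(\theta,\theta')}.\tag{8}$$

*Proof.* The remainder vanishes unless $p\cdot X$ and $q\cdot X$ have opposite signs, which gives the pointwise bound. The moment bounds are immediate for $|e|\ge1/16$. Otherwise write $e=\alpha p+e'$, with the weight part of $e'$ orthogonal to $w$. Then $|\alpha|\le1/2$ and $|e'|\le C|e|$. Where $Y\ne0$, we have $|p\cdot X|\le Y\le2|e'\cdot X|$. The bounds follow because $p\cdot X$ has a bounded density and is independent of $e'\cdot X$.

For (8), assume $\ell\le\ell'$ and decompose $\theta'=\alpha\theta+e'$ in the same way. Here $|\alpha|\le4$ and $|e'|\ge\operatorname{dist}(\theta,\theta')/2$. The event implies $|e'\cdot X|\le5\ell'$. By independence and (7), its probability is at most $C\ell\min(1,\ell'/|e'|)$. ∎

Fix a network $h=\sum_ja_j\phi_{\theta_j}$ with at most $N$ neurons, $\theta_j\in\Theta$ and $|a_j|\le\sqrt{10}$. Put $\ell_0=1/(32N)$.

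**Definition 2.** For $0<\ell\le\ell_0$, a nonempty set $A$ of neurons is an **$\ell$-cluster** if, with respect to $\operatorname{dist}$, its diameter is at most $4N\ell$ and its distance from the other neurons is at least $\ell$.

Let $\theta_A$ belong to the first neuron in $A$ with maximal weight $a_A=\max_{j\in A}|a_j|$. Choose signs $\epsilon_j$ with $|\epsilon_j\theta_j-\theta_A|\le4N\ell$, and put $V_A=\sum_{j\in A}a_j\epsilon_j\theta_j$. The **size** of the cluster is
$$\Sigma(A,\ell)=\min\big\{\ell^{3/2}|\alpha|+\ell^{1/2}|e|:V_A=\alpha\theta_A+e\big\}.$$

The definition gives $\Sigma(A,\ell)\le Ca_A\ell^{3/2}$. The size is also controlled by the function $h$.

**Lemma 5.** Every $\ell$-cluster satisfies
$$\Sigma(A,\ell)\le C\ell^{-1/2}\,\mathbb E\big[|h|\,1\{|\theta_A\cdot X|\le C\ell\}\big]\le C\|h\|.$$

*Proof.* We may take all $\epsilon_j=1$. This introduces an affine term in the representation of $h$, which the tests below annihilate.

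Write $\theta_A=(w,b)$ and $x=t\hat w+z$ with $z\perp w$. Put $X_t=(t\hat w+z,1)$, $t_0=-b/|w|$ and $c_j=w_j\cdot\hat w$. For $j\in A$ we have $c_j\ge1/8$, and the neuron has its knot at
$$t_j=t_0-(\theta_j-\theta_A)\cdot X_{t_0}/c_j.$$
With probability at least $0.9$ over $z$, all these knots lie within $C\ell$ of $t_0$.

For $j\in A$ and $l\notin A$, the vector $v=\theta_l-(c_l/c_j)\theta_j$ is orthogonal to $(\hat w,0)$ and has norm at least $\ell/2$. Also $\theta_l\cdot X_{t_j}=v\cdot(z,1)$. By (7) and $|c_l|\le1$, with probability at least $0.9$ no neuron outside $A$ has a knot within $c\ell$ of any $t_j$.

On the intersection of these events, choose a smooth cutoff $\varphi$ that equals one at the knots of $A$, vanishes at all other knots, is supported in $|t-t_0|\le C\ell$, and satisfies $|\varphi^{(i)}|\le C\ell^{-i}$ for $i\le2$. Integration by parts gives
$$\int h\,\varphi''\,dt=V_A\cdot(\hat w,0),\qquad\int h\,\big((t_0-t)\varphi\big)''\,dt=V_A\cdot X_{t_0}.$$
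Writing $V_A=\alpha\theta_A+e$ with $e\perp(\hat w,0)$, we obtain
$$\ell^2|\alpha|+\ell\,|e\cdot(z,1)|\le C\int_{|t-t_0|\le C\ell}|h|\,dt.$$
The Gaussian density is bounded below on this interval. By (7), the integral of $|e\cdot(z,1)|$ over an event of probability at least $0.8$ is at least $c|e|$. Integrating over $z$ proves the first inequality, and Cauchy–Schwarz gives the second. ∎

We merge clusters with the following identity. Let $v=\alpha\theta+e$, $s=|e|/\ell$ and $q=\theta+e/s$, with $q=\theta$ if $e=0$. Since $v=(\alpha-s)\theta+sq$, every $p$ satisfies
$$(\chi_\theta-\chi_p)\,v\cdot X=(\alpha-s)T_p(\theta)+sT_p(q)-sT_\theta(q).\tag{9}$$

**Lemma 6.**

1. For an $\ell$-cluster $A$, the function $\sum_{j\in A}a_j\phi_{\theta_j}-\chi_{\theta_A}V_A\cdot X$ is an affine function plus at most $3(|A|-1)$ terms $sT_{\theta_j}(q)$ with $j\in A$. For each term there is an $\ell'$-cluster $B\subset A$ with $\ell'\le\ell$ and
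$$|q-\theta_j|\le C\ell',\qquad|s|\le C|a_j|,\qquad|s|(\ell')^{3/2}\le\Sigma(B,\ell').$$
2. We have $h=h_0+\sum_\nu s_\nu T_{\theta_\nu}(q_\nu)$, with at most $4N$ remainders and $\theta_\nu\in\Theta$. Here $h_0$ is a network of at most $N+2$ neurons with parameters of norm at most $C\|h\|$. With $\ell_\nu=|q_\nu-\theta_\nu|$,
$$0<\ell_\nu\le2,\qquad|s_\nu|\le C,\qquad|s_\nu|\ell_\nu^{3/2}\le C\|h\|.$$

*Proof.* We prove (1) by induction. No remainder is needed if $A$ has diameter zero. Otherwise $A$ splits into two sets at distance at least $\operatorname{diam}(A)/N$. Both are $\ell'$-clusters for $\ell'=\min(\ell,\operatorname{diam}(A)/N)$, and the induction hypothesis applies to them.

Let $B$ be the part that does not contain the neuron defining $\theta_A$, and let the sign $\epsilon$ align $\theta_B$ with $\theta_A$. Then $V_A=V_{A\setminus B}+\epsilon V_B$. Up to an affine function, what remains is $(\chi_{\epsilon\theta_B}-\chi_{\theta_A})\,\epsilon V_B\cdot X$. Identity (9) at scale $\ell'$ turns it into three terms with the stated bounds.

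For (2), join neurons at distance less than $\ell_0$. The components are $\ell_0$-clusters, so we can apply (1) and Lemma 5. We get $|V_A|\le C\|h\|$, and for $V_A\ne0$ we write
$$\chi_{\theta_A}V_A\cdot X=\phi_{V_A}-|V_A|\,T_{\theta_A}(V_A/|V_A|).$$
By Lemma 4 and the triangle inequality, the remaining affine function has norm at most $C\|h\|$. It is a difference of two neurons. ∎

*Proof of Lemma 1.* We may assume $\tau\le1$. Put $r=g-f$, $h=f^*-f$ and $D=\|h\|$. The optimality of $f^*$ gives $D^2\le2\langle r,h\rangle$.

Let $\psi$ be a network of width $k$ with parameters bounded by $C$. Applying stability to $F=f+\lambda\psi$ with $\lambda=\min(c,\tau/\|\psi\|)$ yields
$$\langle r,\psi\rangle\le C(\tau\|\psi\|+\tau^2).\tag{10}$$
For $k=1$, summing over the neurons of $h$ gives $D^2\le C\tau$.

For $k=2,3$, use Lemma 6(2). The neurons of $h_0$ have norm at most $CD$, and
$$|s_\nu|\ell_\nu=|s_\nu|^{1/3}\big(|s_\nu|\ell_\nu^{3/2}\big)^{2/3}\le CD^{2/3}.$$
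Group the remainders by the hyperplane $\{\theta_\nu\cdot X=0\}$, and give each group a common base $\theta$. Let $v_\nu$ be the partial sums of $\sum s_\nu q_\nu$ within a group, with $v_0=0$ and total $v$. The group equals $\sum s_\nu\phi_{q_\nu}-\chi_\theta\,v\cdot X$. Since $h$ is continuous across the hyperplane, $v$ is a multiple of $\theta$.

The group therefore equals $\sum s_\nu(\phi_{q_\nu}-\phi_\theta)-\alpha\phi_\theta$, where $\alpha\theta=\sum s_\nu(q_\nu-\theta)$. Each summand has width at most two and norm at most $CD^{2/3}$. For $k=2$, (10) gives $D^2\le C(\tau D^{2/3}+\tau^2)$, so $D\le C\tau^{3/4}$.

For a large constant $W$, the group is also the telescoping sum of the networks
$$s_\nu\phi_{q_\nu}-\phi_{W\theta+v_\nu}+\phi_{W\theta+v_{\nu-1}}
=s_\nu T_\theta(q_\nu)-T_\theta(W\theta+v_\nu)+T_\theta(W\theta+v_{\nu-1}).$$
Each $W\theta+v_\nu$ is within $CD^{2/3}$ of some $W'\theta$ with $W'\ge1$. By Lemma 4 and homogeneity, these networks of width three have norm at most $CD$. For $k=3$, (10) gives $D\le C\tau$. ∎

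## Appendix D. Local Behavior of Correlations with Neurons

For a square integrable function $u$ of $x$, put $\Psi_u(p)=\langle u,\phi_p\rangle$. By Lemma 4, $\Psi_u$ is differentiable near $\Theta$, and $\langle u,T_p(q)\rangle$ is its first-order Taylor remainder at $p$.

### A. Flat Correlations Force Small Clusters

**Lemma 7.** For every $\varepsilon>0$ there are $M,\delta>0$, depending only on $\varepsilon$ and $N$, with the following property. Let $A$ be an $\ell$-cluster of $h$, and put $\theta=\theta_A$ and $D=\|h\|$. Suppose that
$$|\langle h,\phi_q\rangle|\le\delta D|q|\quad\text{for all }q,\qquad|\langle h,T_\theta(q)\rangle|\le\delta D\ell^{3/2}\quad\text{for }|q-\theta|\le M\ell.$$
Then $\Sigma(A,\ell)\le\varepsilon D$.

*Proof.* Write $h=\sum_{\nu\ge0}\psi_\nu$ as in Lemma 6(2), with $\psi_0=h_0$. Assign the location $(\theta_\nu,\ell_\nu)$ to each remainder and the location $(\theta,1)$ to $\psi_0$. In this proof, $(\theta_\nu,\ell_\nu)$ denotes the assigned location.

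For every $B\ge1$, outside an event on which $\psi_\nu$ has norm at most $CD/B$, we have
$$|\psi_\nu|\le CBD\,\ell_\nu^{-1/2}\,1\{|\theta_\nu\cdot X|\le B\ell_\nu\}.$$
For a remainder, this follows from Lemma 4 by removing the event $Y>B\ell_\nu$. For $h_0$, it follows from its fourth moment. The function $\zeta=\ell^{-1/2}1\{|\theta\cdot X|\le C\ell\}$ of Lemma 5 has the same property at the location $(\theta,\ell)$, with $1$ in place of $D$.

For two locations define
$$\Gamma=\frac{\ell'+\ell''+\operatorname{dist}(\theta',\theta'')}{\sqrt{\ell'\ell''}}.$$
Write $\Gamma_{\nu\nu'}$ for its value on two terms, and $\Gamma_\nu$ for its value on a term and $(\theta,\ell)$. Multiplying out shows $\Gamma_{\nu'}\le\Gamma_\nu\Gamma_{\nu\nu'}$. By (8), $\mathbb E|\psi_\nu\psi_{\nu'}|\le CD^2(B^4/\Gamma_{\nu\nu'}+1/B)$, and similarly for $\zeta$. Optimizing $B$ gives
$$\mathbb E|\psi_\nu\psi_{\nu'}|\le CD^2\Gamma_{\nu\nu'}^{-1/5},\qquad\mathbb E|\psi_\nu\zeta|\le CD\,\Gamma_\nu^{-1/5}.$$

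Fix $G>2$. For some $1\le j\le4N+2$, no $\Gamma_\nu$ lies in $(G^j,G^{j+1}]$. Let $u$ be the sum of the terms with $\Gamma_\nu\le G^j$. Lemma 5 and the last display give
$$\Sigma(A,\ell)\le C\|u\|+CDG^{-1/5},\qquad\|u\|^2\le|\langle h,u\rangle|+CD^2G^{-1/5}.\tag{11}$$

Put $M=G^{8N+4}$. After a possible change of orientation, each remainder in $u$ satisfies $\ell_\nu\ge\ell/M$ and $\ell+\ell_\nu+|\theta_\nu-\theta|\le M\ell$. The function $E(q)=\langle h,T_\theta(q)\rangle$ differs from $\Psi_h$ by a linear function. A difference quotient with step $\delta^{2/3}\ell$, together with Lemma 4, gives
$$|\nabla E(\theta_\nu)|\le C\delta^{1/3}D\ell^{1/2}.$$
Consequently,
$$|\langle h,\psi_\nu\rangle|=|s_\nu|\,\big|E(q_\nu)-E(\theta_\nu)-\nabla E(\theta_\nu)\cdot(q_\nu-\theta_\nu)\big|\le CM^{3/2}\delta^{1/3}D^2.$$
The first hypothesis gives $|\langle h,h_0\rangle|\le C\delta D^2$. The claim follows from (11) by choosing $G$ large and then $\delta$ small. ∎

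### B. Smoothness outside a Few Directions

**Lemma 8.** Let $\|u\|\le C$ and $0<\eta<1/2$, and put $L=C\ln^4(1/\eta)$. There is a set $U$ of at most $C\eta^{-12}$ unit vectors in $\mathbb R^d$ with the following property.

Let $\theta=(w,b)\in\Theta$ and $R\in[\eta,2]$ satisfy $|\hat w-v|\ge R/4$ for all $v\in U$. Put $\varrho=R/200$. If an affine function $\mathsf a$ satisfies $|\Psi_u-\mathsf a|\le S$ on the ball $B(\theta,2\varrho)$, then for $p,q\in B(\theta,\varrho)$,
$$|\nabla(\Psi_u-\mathsf a)(p)|\le\frac{LS}\varrho+C\eta,\qquad|\langle u,T_p(q)\rangle|\le LS\frac{|q-p|^2}{\varrho^2}+C\eta.$$

*Proof.* Put $\tilde u(\xi)=\mathbb E[u(x)e^{i\xi\cdot x}]$ and $\Delta=C\sqrt{\ln(1/\eta)}$. Suppose that $\xi_1,\dots,\xi_K$ are $\Delta$-separated and $|\tilde u(\xi_j)|\ge\eta^6$. Testing $u$ against the sum of the corresponding waves, with suitable phases, gives
$$K\eta^6\le\|u\|\big(K+K^2e^{-\Delta^2/2}\big)^{1/2}.$$
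Hence $K\le C\eta^{-12}$. Take a maximal such family, and let $U$ consist of the directions of its nonzero members.

Put $\Lambda=100\Delta/R$. For $(w',b')\in B(\theta,2\varrho)$, we have $|w'|\ge1/5$, and $\hat w'$ has distance at least $R/8$ from $U$. If $\lambda\ge\Lambda$, every point within $\Delta$ of $\lambda w'$ has a direction within $R/10$ of $\hat w'$. Maximality therefore gives $|\tilde u(\lambda w')|\le\eta^6$.

We now use
$$\max(t,0)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\lambda t}{\lambda^2}\,d\lambda.$$
Split $\Psi_u=\Psi^{\rm lo}+\Psi^{\rm hi}$, where
$$\Psi^{\rm hi}(p)=-\frac1\pi\int_\Lambda^\infty\mathbb E[u\cos(\lambda p\cdot X)]\,\frac{d\lambda}{\lambda^2}.$$
Then $|\Psi^{\rm hi}|\le\eta^6$ on $B(\theta,2\varrho)$. Gaussian moment bounds show that the directional derivatives of $\Psi^{\rm lo}$ of order $j\ge2$ are at most $\Lambda^{j-1}(C\sqrt j)^j$.

The Taylor remainder of $\Psi^{\rm hi}$ at step $s$ is thus at most $C(s^{3/2}+\Lambda s^2)$. A difference quotient with $s=\eta^4/200$ gives $|\nabla\Psi^{\rm hi}|\le C\eta$ on $B(\theta,\varrho)$.

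Finally, fix $p$ in this ball and a unit vector $e$. Since $\Lambda\varrho=\Delta/2$, the function $t\mapsto(\Psi^{\rm lo}-\mathsf a)(p+te)$ is within $\eta^6$ of its Taylor polynomial of degree $J=\lceil C\ln(1/\eta)\rceil$ on $[-\varrho,\varrho]$. Markov's inequality for polynomials bounds its $i$-th derivative at zero by $J^{2i}(S+2\eta^6)/\varrho^i$ for $i=1,2$. Adding the two parts proves the lemma. ∎

## Appendix E. Covering Numbers of the Stable Networks

We prove Lemma 2. Let $\varepsilon>0$ be a small constant, chosen at the end. Take $M,\delta$ from Lemma 7, enlarging $M$ whenever it has to exceed a constant $C$. Constants $C'$ may also depend on $\varepsilon$, whereas constants $C$ do not.

Since $\mathcal F_n$ is bounded, we may assume that $\tau$ is small. Put $\eta=\tau^2$, and take $L$ from Lemma 8. Then $L$ is as large as we wish compared with any $C'$.

Suppose that more than $\exp(C\ln^2(1/\tau))$ networks are $(1,\tau)$-stable and have pairwise distances at least $2L^4\tau$. We derive a contradiction. This suffices, because a maximal separated set is a net.

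### A. Choosing Two Networks

Up to a rotation of the input, a network is described by at most $n(n+2)$ bounded real parameters. Round these to an $\eta$-net of admissible parameters and keep the most frequent outcome. This retains a fraction $\eta^C$ of the family and moves each network by at most $C\eta$. The remaining networks are rotations of one another. They are $(1,C\tau)$-stable and $L^4\tau$-separated.

For each member $f$, let $U_f$ consist of the set from Lemma 8 for $g-f$ and the directions $\pm\hat w_i$ of its neurons. We claim that there are distinct members $f,f'$ such that
$$|\hat w_i-v|\ge R_i/4\quad(v\in U_{f'}),\qquad|\hat w_i'-v|\ge R_i/4\quad(v\in U_f)\tag{12}$$
whenever $R_i:=|\hat w_i-\hat w_i'|\ge\eta$.

To see this, maintain a subfamily and bounds $r_i$ on the diameters of its $i$-th directions, starting with $r_i=2$. If every pair violates (12), some member $f'$ supplies the offending vector $v$ for at least half of the others. A fraction $\eta^C$ of those share the same $i$ and $v$. Their $i$-th directions have diameter at most $r_i/2$, and $r_i\ge\eta$. Pass to this subfamily and halve $r_i$.

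Such a step is possible at most $n\log_2(4/\eta)$ times. The initial family is large enough to retain two members throughout, which proves the claim.

Fix this pair and write
$$f=\sum a_i\phi_{\theta_i},\qquad f'=\sum a_i\phi_{\theta_i'},\qquad\theta_i'=O\theta_i,$$
where $O$ is orthogonal and fixes the bias coordinate. Note that $|\theta_i-\theta_i'|\le R_i$. Put
$$r=g-f,\qquad r'=g-f',\qquad h=f'-f=r-r',\qquad D=\|h\|\ge L^4\tau.$$
Since $\langle r,h\rangle+\langle r',-h\rangle=D^2$, we may assume by symmetry that
$$\langle r,h\rangle\ge D^2/2.\tag{13}$$
Let $I$ be the set of indices with $a_i\ne0$ and $R_i\ge\eta$.

### B. Splitting a Neuron

Fix $i\in I$ and abbreviate
$$\theta=\theta_i,\quad\theta'=\theta_i',\quad a=|a_i|,\quad R=R_i,\quad\varrho=R/200,\quad\Omega(\ell)=D\ell^{3/2}+D^2/a.$$
Let $S$ be the supremum of $|\langle r',T_\theta(q)\rangle|$ over $|q-\theta|\le2\varrho$. By (12), Lemma 8 applies to $r'$ at $\theta$. Since $r=r'+h$, we obtain for $|q-\theta|\le\varrho$
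$$|\langle r,T_\theta(q)\rangle|\le LS\frac{|q-\theta|^2}{\varrho^2}+CD|q-\theta|^{3/2}+C\eta.\tag{14}$$

Now let $|q-\theta|\le\ell\le2MR$ and $|\lambda|\le L^{-4}$. Replace the neuron $a_i\phi_\theta$ of $f$ by $a_i(\phi_{\theta-\lambda q}+\lambda\phi_q)$. The new network lies in $\mathcal G_{n+1}$ and differs from $f$ by
$$z=a_i\big(\lambda T_\theta(q)+(1-\lambda)T_\theta(q^*)\big),\qquad q^*=\theta-\frac\lambda{1-\lambda}(q-\theta).$$
Here $|q^*-\theta|\le2|\lambda|\ell\le\varrho$ and $\|z\|\le Ca|\lambda|\ell^{3/2}$. Apply stability with both signs of $\lambda$, and apply (14) to $q^*$. This gives
$$|\langle r,T_\theta(q)\rangle|\le C\Big(a|\lambda|\ell^3+\frac{\tau^2}{a|\lambda|}+|\lambda|LS\frac{\ell^2}{\varrho^2}+|\lambda|^{1/2}D\ell^{3/2}\Big).$$
Choose $|\lambda|=\min\big(L^{-4},\tau/(a\ell^{3/2})\big)$. Since $\tau\le L^{-4}D$,
$$|\langle r,T_\theta(q)\rangle|\le CL^{-2}\Omega(\ell)+CL^{-3}S\,\ell^2/\varrho^2.\tag{15}$$

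Taking $\ell=2\varrho$ and using $r'=r-h$ yields $S\le C\Omega(\varrho)+CL^{-3}S$. Hence $S\le C\Omega(\varrho)$, and (15) becomes
$$|\langle r,T_\theta(q)\rangle|\le C'L^{-2}\,\Omega(|q-\theta|)\qquad(|q-\theta|\le2MR).\tag{16}$$

The same bound holds for $r'$ at $\theta'$. Thus $\Psi_{r'}$ is within $C'L^{-2}\Omega(R)$ of an affine function on $B(\theta',2MR)$. Applying Lemma 8 at $\theta$ once more gives
$$|\langle r',T_p(q)\rangle|\le C'L^{-1}\,\Omega(|q-p|)\qquad(|p-\theta|\le\varrho/2,\ \ |q-p|\le MR).\tag{17}$$
For $|q-p|\le\varrho/2$, this is the remainder bound of Lemma 8. For larger distances, it follows from the gradient bound and the affine approximation at $p$ and $q$. The errors involving $\eta$ are absorbed because $\eta\le L^{-8}D^2$.

By symmetry, (17) also holds for $r$ near $\theta'$. Using $r=r'+h$ and Lemma 4 near $\theta$, we conclude that
$$|\langle r,T_p(q)\rangle|\le CD|q-p|^{3/2}+C'L^{-1}D^2/a\tag{18}$$
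whenever $p\in B(\theta,\varrho/2)\cup\{\theta'\}$ and $|q-p|\le MR$.

### C. The Clusters Are Small

The network $\bar h=\sum_{i\in I}a_i(\phi_{\theta_i'}-\phi_{\theta_i})$ satisfies $\|\bar h-h\|\le C\eta$. In particular, $D/2\le\|\bar h\|\le2D$. For $i\in I$ put
$$d_i=\min_{j\in I}\operatorname{dist}(\theta_i,\theta_j').$$
The map $\theta\mapsto\hat w$ is $8$-Lipschitz on $\Theta$, so (12) gives $R_i/32\le d_i\le R_i$.

Join $i,j\in I$ if $\operatorname{dist}(\theta_i,\theta_j)<\max(d_i,d_j)/(100N)$. Since $|d_i-d_j|\le\operatorname{dist}(\theta_i,\theta_j)$, the values $d_i$ vary by at most a factor two on each component $A$. Its neurons $\theta_i$ therefore form an $\ell_A$-cluster of $\bar h$, where
$$\ell_A=\min_{i\in A}d_i/(100N),\qquad\ell_A\le R_i\le C\ell_A\quad(i\in A).$$

We claim that every $\ell$-cluster $B\subset A$ with $\ell\le\ell_A$ satisfies
$$\Sigma(B,\ell)\le C\varepsilon D.\tag{19}$$
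This is immediate if $a_B\ell^{3/2}\le\varepsilon D$. Otherwise $D^2/a_B\le D\ell^{3/2}/\varepsilon$, and (16) and (17) give
$$|\langle\bar h,T_{\theta_B}(q)\rangle|\le C'L^{-1}D\ell^{3/2}\qquad(|q-\theta_B|\le M\ell).$$
Adding the neuron $\pm\tau\phi_{q/|q|}$ to $f$ and to $f'$ shows, by stability, that $|\langle\bar h,\phi_q\rangle|\le C\tau|q|$. For large $L$ both hypotheses of Lemma 7 hold, and (19) follows.

### D. Interpolating the Parameters

Put $O_s=(1-s)\mathrm{Id}+sO$ and $t=1/400$. Define
$$F=\sum_ia_i\phi_{O_t\theta_i}\in\mathcal G_n,\qquad E=(1-t)f+tf'-F.$$
We show that $E$ is negligible. The indices outside $I$ contribute a function of norm at most $C\eta$.

For each component $A$, expand $\sum_{i\in A}a_i\phi_{\theta_i}$ by Lemma 6(1), and write its main term as $\chi_\theta V\cdot X$ with $\theta=\theta_A$. For $s\in\{0,t,1\}$, the map $O_s$ is an invertible contraction that fixes the bias coordinate. A linear substitution in $x$ therefore shows that the expansion remains valid when $O_s$ is applied to all its parameter vectors.

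In $E$, the affine parts of these three expansions cancel. Their main terms combine to
$$(1-t)(\chi_\theta-\chi_{O_t\theta})\,V\cdot X+t(\chi_{O\theta}-\chi_{O_t\theta})\,(OV)\cdot X,$$
which we expand by (9) at scale $\ell_A$.

By (19), up to an error of norm $C\eta$, the function $E$ is thus a sum of at most $C$ terms $sT_p(q)$. For each term there is an $i\in I$ with
$$p\in\{\theta_i,O_t\theta_i,\theta_i'\},\qquad|q-p|\le CR_i,\qquad|s|\le C|a_i|,\qquad|s||q-p|^{3/2}\le C\varepsilon D.$$
Since $|O_t\theta_i-\theta_i|\le R_i/400$, estimate (18) applies to every term. Together with Lemma 4, it gives
$$\|E\|\le C\varepsilon D+C\eta,\qquad|\langle r,E\rangle|\le(C\varepsilon+C'L^{-1})D^2.$$

Finally, apply the stability of $f$ to $F=f+th-E$. By (13),
$$\frac t2D^2\le\langle r,E\rangle+4t^2D^2+4\|E\|^2+C\tau^2\le\big(4t^2+C\varepsilon+C'L^{-1}\big)D^2.$$
Since $4t^2<t/2$, this is false if we choose first $\varepsilon$ and then $\tau$ sufficiently small. The contradiction proves Lemma 2. ∎
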